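\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\z}{\boldsymbol z}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cKL}{\overline{\rm KL}}
\newcommand{\Gc}{{\cal G}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\Uc}{{\cal U}}
\newcommand{\Tc}{{\cal T}}
\newcommand{\Wc}{{\cal W}}
\newcommand{\Qc}{{\cal Q}}
\newcommand{\Rc}{{\cal R}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{Optimal Excess MSE of Small Area Predictors with an Unknown Distribution of Dispersions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictors that shrink both means and variances in the Fay--Herriot model usually rest on an inverse gamma law for the sampling variances. We determine the cost of relaxing this law when the random effects are normal and each variance estimate has at least two degrees of freedom. First, with the other parameters known, a wrong law increases the mean squared error (MSE) by at most the model variance times the Kullback--Leibler divergence between the marginal densities. The constant one is sharp. Second, we obtain the minimax order of the average excess MSE over $m$ areas, for bounded degrees of freedom, regular covariates and a compact parameter set. It is $\log m\,\log\min(\kappa,m)/m$ for variances in $[1/\kappa,\kappa]$ with median at most $2$, uniformly in $2\le\kappa\le\infty$. It is $\log m\,\log\log m/m$ when the density of the variances is within a factor $1\pm\varepsilon$ of a given inverse gamma density, for $m^{-1/4}\le\varepsilon\le1/2$.
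\end{abstract}

\section{Introduction}

The area-level model of Fay and Herriot (1979) is a basic tool of small area estimation; see Ghosh and Rao (1994) and Rao and Molina (2015) for reviews. For areas $i=1,\ldots,m$, it links a direct estimate $y_i$ to the area mean $\xi_i$ by
$$
y_i\mid\xi_i,\sigma_i^2\sim\Nc(\xi_i,\sigma_i^2),\qquad \xi_i\sim\Nc(\z_i^T\bbe,\tau^2).
$$
Often $\sigma_i^2$ is observed only through a statistic $V_i\sim\sigma_i^2\chi^2_{n_i}$ with small $n_i$, and then it is natural to pool the variances as well as the means. This has been done with inverse gamma distributions by Dass, Maiti, Ren and Sinha (2012), Maiti, Ren and Sinha (2014) and Sugasawa, Tamae and Kubokawa (2017).

\medskip
Tamae and Kubokawa (2015) took $\sigma_i^{-2}\sim Ga(\alpha/2,2/\gamma)$ and replaced the Bayes predictor by the closed form
\begin{equation}
\xi_i^{AB}=y_i-\frac{y_i-\z_i^T\bbe}{1+\tau^2(n_i+1+\alpha)/(V_i+\gamma)}.
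\label{AB}
\end{equation}
Their simulations show a small loss relative to the Bayes predictor, and in their expansion of the MSE the estimation of parameters contributes terms of order $m^{-1}$. One may ask how far this can be taken. Can some predictor come within $O(m^{-1})$ of the Bayes MSE when the inverse gamma law is only approximately correct? If not, what is the best possible order?

\medskip
In this paper we answer these questions for bounded $n_i\ge2$. Table \ref{tab} gives the minimax excess MSE, averaged over areas, under Assumption (A) of Section \ref{sec:lower}. The lower bounds hold for all predictors, even if $\bbe$ and $\tau^2$ are known. The upper bounds hold when these are unknown and lie in a compact set. In particular, the order $m^{-1}$ is already out of reach when the density of the variances is known up to a relative error $m^{-1/4}$.

\begin{table}[!htb]
\caption{Exact orders of the minimax average excess MSE}\label{tab}
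\begin{center}
\begin{tabular}{ll}
\toprule
Distribution of $\sigma_i^2$ & Order\\
\midrule
Supported on $[1/2,2]$ & $\log m/m$\\
Inverse gamma up to a factor $1\pm\varepsilon$, $m^{-1/4}\le\varepsilon\le1/2$ & $\log m\,\log\log m/m$\\
Supported on $[1/\kappa,\kappa]$, $2\le\kappa\le m$, median at most $2$ & $\log m\,\log\kappa/m$\\
Arbitrary with median at most $2$ & $(\log m)^2/m$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The upper bounds rest on an inequality that is special to this model. If $\bbe$ and $\tau^2$ are known and a law $H$ of the variances is used in place of the true law $G$, then
$$
\hbox{excess MSE}\ \le\ \tau^2\,\KL(\hbox{marginal law under }G\,\Vert\,\hbox{marginal law under }H).
$$
This holds for all $G$ and $H$, and the constant cannot be reduced.

\medskip
The closest earlier results come from nonparametric empirical Bayes theory. Ho (2025) treats unknown means and variances with a nonparametric joint law, which is a wider model for the means than ours. He obtains an upper bound $(\log m)^C/m$ with $C>9$, under tail conditions, a positive lower bound on the variances and at least five degrees of freedom. Zhao and Sugasawa (2026) give upper bounds for $f$-modeling in a similar setting. Ignatiadis and Sen (2025) estimate chi-square scale mixtures at the parametric rate up to logarithms, for use in testing. We know of no earlier matching bounds for the random dispersion model.

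For a known common variance and an unknown compactly supported law of the means, the exact order is $(\log m/\log\log m)^2/m$, by Polyanskiy and Wu (2021) and Chen and Wu (2026). In that problem the excess MSE is bounded by the squared Hellinger distance times a logarithmic factor (Jiang and Zhang, 2009), and Chen and Wu (2026) show that such a factor is necessary. Our inequality has no such factor, and this is due to the statistic $V_i$.

\medskip
Section \ref{sec:model} describes the model and proves the inequality. Section \ref{sec:lower} states the minimax theorems and derives the lower bounds. Predictors attaining them are constructed in Section \ref{sec:upper}. Section \ref{sec:remark} contains some remarks, and the longer proofs are collected in the Appendix.

\section{Area-level Model and an Information Inequality}
\label{sec:model}

\subsection{Random dispersion model and the Bayes predictor}

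Let the areas be independent. In area $i$, let $\xi_i\sim\Nc(\z_i^T\bbe,\tau^2)$ and $\sigma_i^2\sim G$ be independent, where $G$ is a distribution on $(0,\infty)$. Given these, $y_i\sim\Nc(\xi_i,\sigma_i^2)$ and $V_i\sim\sigma_i^2\chi^2_{n_i}$ are independent. Put $\bth=(\bbe^T,\tau^2)^T$.

We drop the subscript $i$ and introduce
\begin{equation}
u=\frac{(y-\z^T\bbe)^2}{2\tau^2},\quad w=\frac V{2\tau^2},\quad \eta=\frac{\tau^2}{\sigma^2},\quad B=B(\eta)=\frac1{1+\eta},\quad\lambda=\lambda(\eta)=1-B.
\label{std}
\end{equation}
When $\tau^2$ is fixed, $G$ also denotes the law of $\eta$. Given $\eta$, the variables $\lambda u$ and $\eta w$ are independent $Ga(1/2,1)$ and $Ga(n/2,1)$. Thus $(u,w)$ has the density
$$
\phi_\eta(u,w)=\lambda^{1/2}\eta^{n/2}e^{-\lambda u-\eta w}
\quad\hbox{with respect to}\quad
\dd\nu=c_nu^{-1/2}w^{n/2-1}\dd u\dd w,
$$
where $c_n^{-1}=\Gamma(1/2)\Gamma(n/2)$. Let
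$$
q_G=\int\phi_\eta\dd G,\qquad p_G=\int B\phi_\eta\dd G,\qquad b_G=p_G/q_G .
$$
Their dependence on $n$ is suppressed. The Bayes predictor is $\xi^B=y-b_G(u,w)(y-\z^T\bbe)$. Replacing $b_G$ by another shrinkage function $b$ increases the MSE by
\begin{equation}
\tau^2\int2u\,(b-b_G)^2q_G\dd\nu .
\label{exc}
\end{equation}

Differentiation gives
\begin{equation}
\partial_ub_G={\rm Var}(B\mid u,w)\ge0,\qquad\partial_wb_G=-{\rm Cov}(B,\eta\mid u,w)\ge0 .
\label{mono}
\end{equation}
The first inequality is strict unless $G$ is degenerate. Hence, for nondegenerate $G$, a fixed shrinkage function of $V$ alone, such as that in (\ref{AB}), has a positive excess MSE.

Since $\lambda=\eta B=1-B$, we also have
\begin{equation}
\partial_uq_G=\partial_wp_G=p_G-q_G,\qquad p_G=Tq_G,\qquad Tq(u,w):=\int_0^\infty e^{-t}q(u,w+t)\dd t .
\label{pde}
\end{equation}
Related integral formulas for other posterior quantities appear in Ignatiadis and Sen (2025) and Ho (2025).

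\subsection{Excess MSE under a wrong distribution of dispersions}

Write $\KL(G,H)=\int q_G\log(q_G/q_H)\dd\nu$ for the divergence between the marginal laws of $(y,V)$.

\begin{thm}\label{thm:KL}
Let $n\ge2$. For all distributions $G$ and $H$ on $(0,\infty)$,
\begin{equation}
\int2u\,(b_H-b_G)^2q_G\dd\nu\le\KL(G,H).
\label{main}
\end{equation}
For each $n\ge2$, the inequality fails for some $G$ and $H$ if the right side is multiplied by a constant less than one.
\end{thm}

{\bf Proof.} Let $\Phi(a,a')=a\log(a/a')-a+a'\ge0$, and put $\Phi_1=\Phi(q_G,q_H)$ and $\Phi_2=\Phi(p_G,p_H)$. By (\ref{pde}),
\begin{align*}
\partial_u\Phi_1&=q_G(b_G-1)\log\frac{q_G}{q_H}+(b_H-1)(q_H-q_G),\\
\partial_w\Phi_2&=q_G(b_G-1)\log\frac{q_Gb_G}{q_Hb_H}+(b_H-1)\Big(q_H-q_G\frac{b_G}{b_H}\Big).
\end{align*}
Therefore
$$
\partial_w\Phi_2-\partial_u\Phi_1=q_G\Big\{(b_G-1)\log\frac{b_G}{b_H}+(b_H-1)\Big(1-\frac{b_G}{b_H}\Big)\Big\}\ge q_G(b_G-b_H)^2 .
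$$
Indeed, as a function of $b_G\in(0,1)$, the expression in braces has a double zero at $b_H$ and second derivative $b_G^{-1}+b_G^{-2}\ge2$.

Multiply by $2c_nu^{1/2}w^{n/2-1}$ and integrate by parts over $Q=[0,U]\times[w_0,W]$, where $w_0>0$. The boundary terms at $u=U$ and $w=w_0$ are nonpositive. So is the term containing the derivative of $w^{n/2-1}$, because $n\ge2$. This leaves
\begin{equation}
\int_Q2u(b_H-b_G)^2q_G\dd\nu\le\int_Q\Phi_1\dd\nu+2c_nW^{n/2-1}\int_0^Uu^{1/2}\Phi_2(u,W)\dd u .
\label{rect}
\end{equation}
Let $W\to\infty$. Since $\phi_\eta\le\eta^{(n+1)/2}e^{-\eta W}$, both $p_G$ and $p_H$ are $O(W^{-(n+1)/2})$. Also $-\log p_H=O(W)$ uniformly in $u\le U$. The last term of (\ref{rect}) is thus $O(W^{-1/2})$. Letting $U\to\infty$ and $w_0\to0$ gives (\ref{main}).

For sharpness, take $G=\delta_\eta$ and $H=(1-\epsilon)\delta_\eta+\epsilon\delta_{\eta'}$ with $\eta'>\eta$, and put $\lambda'=\lambda(\eta')$. The ratio $r=\phi_{\eta'}/\phi_\eta$ is bounded. As $\epsilon\to0$, the right side of (\ref{main}) is asymptotic to $\epsilon^2(E_G[r^2]-1)/2$, and the left side to
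$$
\epsilon^2(\lambda'-\lambda)^2E_G[2ur^2]=\epsilon^2\frac{(\lambda'-\lambda)^2}{2\lambda'-\lambda}E_G[r^2].
$$
The limiting ratio is at least $2(\lambda'-\lambda)^2/(2\lambda'-\lambda)$, which tends to one as $\lambda\to0$ and $\lambda'\to1$. \qed

\medskip
If $V$ is not observed, no finite constant works in (\ref{main}). In that case $E_G[r^2]$ is finite whenever $2\lambda'>\lambda$. Fatou's lemma and the bound $\KL\le\epsilon^2E_G[r^2]/(1-\epsilon)$ give a limiting ratio of at least $(\lambda'-\lambda)^2/(2\lambda'-\lambda)$, which diverges as $\lambda'\downarrow\lambda/2$.

\section{Limits on the Accuracy of Prediction}
\label{sec:lower}

\noindent{\bf Assumption (A)}

\medskip
(A1) $2\le n_i\le\overline n$ for all $i$.

\medskip
(A2) The sequence $\z_1,\z_2,\ldots$ is bounded and of fixed dimension, and $m^{-1}\sum_{i=1}^m\z_i\z_i^T$ has a positive definite limit.

\medskip
(A3) $\bth$ lies in a known set $\Theta$, the product of a closed ball and an interval $[\tau_-^2,\tau_+^2]\subset(0,\infty)$.

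\medskip
For a class $\Gc$ of distributions of $\sigma_i^2$, define
$$
\Rc_m(\Gc)=\inf_{\hat\xi_1,\ldots,\hat\xi_m}\ \sup_{\bth\in\Theta,\,G\in\Gc}\ \frac1m\sum_{i=1}^m\big\{MSE(\hat\xi_i)-MSE(\xi_i^B)\big\},
$$
where $\hat\xi_i$ is any function of all the data. The term in braces equals $E[(\hat\xi_i-\xi_i^B)^2]$. Let $G_{\alpha,\gamma}$ be the law under which $\sigma^{-2}\sim Ga(\alpha/2,2/\gamma)$. We consider the classes
\begin{align*}
\Gc_\kappa&=\{G:\ P(1/\kappa\le\sigma^2\le\kappa)=1,\ P(\sigma^2\le2)\ge1/2\},\qquad2\le\kappa\le\infty,\\
\Uc_\varepsilon&=\{G\ll G_{\alpha,\gamma}:\ |{\rm d}G/{\rm d}G_{\alpha,\gamma}-1|\le\varepsilon\},\\
\Tc_a&=\{G:\ E[e^{a/\sigma^2}]\le1/a,\ P(\sigma^2\le2)\ge a\}.
\end{align*}
The conditions on $P(\sigma^2\le2)$ are used only to estimate $\bth$. Note that $\Uc_{1/2}\subset\Tc_a$ for all sufficiently small $a>0$.

Throughout, $L=\log m$ and $m$ is sufficiently large. The threshold for $m$ and the positive constants $c$ and $C$ may depend on the quantities in (A) and, where relevant, on $\alpha,\gamma,a$. They never depend on $\kappa$ or $\varepsilon$.

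\begin{thm}\label{thm:range}
Assume {\rm (A)}. For $2\le\kappa\le\infty$,
$$
c\,\frac{\log m\,\log\min(\kappa,m)}m\le\Rc_m(\Gc_\kappa)\le C\,\frac{\log m\,\log\min(\kappa,m)}m .
$$
\end{thm}

\begin{thm}\label{thm:IG}
Assume {\rm (A)}. Fix $\alpha,\gamma>0$, and $a>0$ with $\Uc_{1/2}\subset\Tc_a$. For $m^{-1/4}\le\varepsilon\le1/2$,
$$
c\,\frac{\log m\,\log\log m}m\le\Rc_m(\Uc_\varepsilon)\le\Rc_m(\Tc_a)\le C\,\frac{\log m\,\log\log m}m .
$$
\end{thm}

Both lower bounds follow from the next proposition, which is proved in the Appendix. It shows that each unit interval of $\log\sigma^2$ can carry of the order of $\log m$ parameters, each of which costs of the order of $1/m$.

\begin{prp}\label{prp:lower}
Assume {\rm (A1)} and fix $\bth$, $\eta_0>0$ and $c_0>0$. Put $s=500/L$, $\eta_j=\eta_0e^{js}$ and $I_j=[\eta_j,\eta_j+m^{-1/10}]$ for $j=1,\ldots,k$, where $1\le k\le L^2$. Suppose that a law $G_0$ of $\eta$ satisfies
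$$
G_0(I_j)\ge m^{-1/8}\quad(1\le j\le k),\qquad\inf_{u,w}b_{G_0}(u,w)\ge B(\eta_0)+c_0\quad(2\le n\le\overline n).
$$
Then, for large $m$, every predictor has average excess MSE at least $c_0^2\tau^2k/(544m)$ at some $G\ll G_0$ with $|{\rm d}G/{\rm d}G_0-1|\le m^{-1/4}$. The threshold for $m$ depends only on $\eta_0$ and $c_0$.
\end{prp}

For Theorem \ref{thm:range}, put $\kappa'=\min(\kappa,m^{1/(8\overline n)})$, $\eta_0=\tau^2$ and $k=\lfloor s^{-1}\log\kappa'\rfloor$. Let $G_0$ give mass $m^{-1/8}$ to each of $\eta_1,\ldots,\eta_k$ and the remaining mass to $\tau^2/2$. Then $\sigma^2\in[1/\kappa,2]$, so every $G\ll G_0$ belongs to $\Gc_\kappa$. Since
$$
m^{-1/8}\sum_j\eta_j^{n/2}\le CL^2m^{-1/16},
$$
we get from (\ref{mono}) that $\inf b_{G_0}=b_{G_0}(0,0)\to B(\tau^2/2)>B(\eta_0)$, uniformly in $\kappa$. The proposition applies, and $k\ge cL\log\min(\kappa,m)$.

For Theorem \ref{thm:IG}, take $G_0=G_{\alpha,\gamma}$ and $c_0=\min_nb_{G_0}(0,0)/2$. Choose $\eta_0$ with $B(\eta_0)\le c_0$, and let $k=\lfloor(2s)^{-1}\log L\rfloor$. Then $\eta_k\le\eta_0\sqrt L$, so that $G_0(I_j)\ge m^{-1/10}e^{-C\sqrt L}\ge m^{-1/8}$. The proposition applies, and $k\ge cL\log L$.

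\section{Predictors Attaining the Bounds}
\label{sec:upper}

Divide the areas into the first $\lfloor m/2\rfloor$ and the rest. To predict in one half, we estimate $\bth$ from the other half.

\subsection{Construction of the predictors}

{\bf [1] Estimation of $\bbe$ and $\tau^2$.}\ \ 
The $y_i$ need not have finite means, so we use the weighted estimator
$$
\Big(\sum_ie^{-V_i}\z_i\z_i^T\Big)^{-1}\sum_ie^{-V_i}\z_iy_i ,
$$
and let $\widehat\bbe$ be its projection on the ball in (A3). Put $j_n(v)=E[\cos(\sqrt v\,U_1)]$, where $U_1$ is a coordinate of a uniform unit vector in $\mathbb R^n$. Define $e^{-\hat\tau^2/2}$ as the projection of
$$
\sum_i\cos(y_i-\z_i^T\widehat\bbe)\Big/\sum_ij_{n_i}(V_i)
$$
on $[e^{-\tau_+^2/2},e^{-\tau_-^2/2}]$. An undefined expression is replaced by any admissible value.

\begin{prp}\label{prp:theta}
Under {\rm (A)}, $E[|\widehat\bth-\bth|^2]\le C/m$ uniformly over $\bth\in\Theta$ and $G\in\Gc_\infty\cup\Tc_a$.
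\end{prp}

{\bf [2] Estimation of $G$.}\ \ 
We compute $(u_i,w_i)$ from (\ref{std}) with $\widehat\bth$ in place of $\bth$. Define
$$
\Qc_R=[0,R]\times[1/m,R],\qquad\Wc_R=[0,R]\times[1/m,3R].
$$
Censoring at $R$ means that every observation outside $\Wc_R$ is replaced by a single symbol $\star$. Three cases are needed. Each has a convex class $\Cc$ of laws of $\eta$ and a dimension $k$:
\begin{center}
\begin{tabular}{llll}
\toprule
Case & Class $\Cc$ & Censoring & $k$\\
\midrule
(a) & laws on $[\tau_-^2/\kappa,\tau_+^2\kappa]$, $2\le\kappa\le m$ & none & $CL\log\kappa$\\
(b) & all laws & $R=m$ & $CL^2$\\
(c) & laws with $E[\exp(a\eta/\tau_+^2)]\le1/a$ & $R=L^7$ & $CL\log L$\\
\bottomrule
\end{tabular}
\end{center}
Write $\bar q_G$ for the censored density and $\cKL(G,H)$ for the divergence between $\bar q_G$ and $\bar q_H$. A subscript $i$ means that $n=n_i$.

\begin{prp}\label{prp:G}
Fix one of the cases {\rm (a)--(c)}. Let $A_1$ and $A_2$ be disjoint sets of areas such that each value of $n_i$ occurs in $A_2$ at most twice as often as in $A_1$. There are estimators $\widehat H_i$, $i\in A_2$, based on the areas in $A_1\cup A_2$ other than $i$, which satisfy $\widehat H_i(\{1\})\ge m^{-2}$ and have the following property. If $G\in\Cc$ and the $(u_i,w_i)$ are independent with densities $q_i^*$ such that $\int(q_i^*-q_{G,i})^2/q_{G,i}\dd\nu_i\le\Delta$, then
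$$
\sum_{i\in A_2}E[\cKL_i(G,\widehat H_i)]\le C(k+mL\Delta).
$$
\end{prp}

Within the half to be predicted, we assign the areas with a common $n_i$ alternately to $A_1$ and $A_2$. We apply the proposition, and then apply it again with $A_1$ and $A_2$ exchanged. An area whose $n_i$ occurs only once in its half is left out and predicted by zero. There are at most $2\overline n$ such areas, and they add $O(1/m)$ to the average MSE.

\medskip
{\bf [3] The shrinkage function.}\ \ 
For $\Gc_\kappa$ with $\kappa\le m$, let $\hat b_i=b_{\widehat H_i}$ with $\widehat H_i$ from case (a).

For $\Gc_\kappa$ with $\kappa>m$, let $\hat b_i=b_{\widehat H_i}$ on $\Qc_m$, with $\widehat H_i$ from case (b). Set $\hat b_i=0$ for $w<1/m$ and $\hat b_i=1$ elsewhere.

For $\Tc_a$ we need one more definition. For $\rho=2^jL^7\le m/3$, $j=0,1,\ldots$, let
$$
O_\rho=\{(u,w):\ \rho\le u+w<2\rho,\ w\ge1/m\},\qquad O=\bigcup_\rho O_\rho .
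$$
Put $\Lambda=\lceil10L\rceil$ and $\lambda_H^\rho=E_H[\lambda\mid u,w,\lambda\le\Lambda/\rho]$, with value zero if $H(\lambda\le\Lambda/\rho)=0$. Define $\tilde b_H=1-\lambda_H^\rho$ on $O_\rho$. Now let $\hat b_i=b_{\widehat H_i}$ on $\Qc_{L^7}$ with $\widehat H_i$ from case (c), and $\hat b_i=\tilde b_{\widehat H_i}$ on $O\setminus\Qc_{L^7}$ with $\widehat H_i$ from case (b). Again set $\hat b_i=0$ for $w<1/m$ and $\hat b_i=1$ elsewhere.

In all cases the predictor is
\begin{equation}
\hat\xi_i=[d_i],\qquad d_i=y_i-\hat b_i(u_i,w_i)(y_i-\z_i^T\widehat\bbe).
\label{pred}
\end{equation}
Here $[\,\cdot\,]$ is projection on $[-M,M]$, and $M=C\sqrt L$ is chosen so that $E(\xi_i-[\xi_i])^2\le m^{-2}$ for all $i$ and $\bth\in\Theta$.

\subsection{Evaluation of the excess MSE}

The following proposition is a local version of Theorem \ref{thm:KL}.

\begin{prp}\label{prp:local}
Let $2\le n\le\overline n$, and let $G$ and $H$ be any laws of $\eta$.

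{\rm (i)} If $H(\{1\})\ge m^{-2}$ and censoring is at $R\in\{L^7,m\}$, then
$$
\int_{\Qc_R}2u(b_H-b_G)^2q_G\dd\nu\le3\,\cKL(G,H)+Cm^{-2}.
$$

{\rm (ii)} If censoring is at $R=m$, then
$$
\int_Ou(\tilde b_H-b_G)^2q_G\dd\nu\le CL^{-1}\cKL(G,H)+Cm^{-2}.
$$

{\rm (iii)} $\displaystyle\int_{w<1/m}u\,b_G^2\,q_G\dd\nu+\int_{u+w>m/3}u(1-b_G)^2q_G\dd\nu\le C/m$.
\end{prp}

We now prove the upper bounds of Theorems \ref{thm:range} and \ref{thm:IG}. Condition on the half that produced $\widehat\bth$. For a small constant $c$, the event $|\widehat\bth-\bth|>c$ has probability $O(1/m)$. It contributes $O(L/m)$, because $|\hat\xi_i|\le M$.

Outside this event, let $P^*$ and $P^\circ$ be the laws of $(\xi_i,y_i,V_i)$ under $(\bth,G)$ and $(\widehat\bth,G)$, with the same law $G$ of $\sigma_i^2$. They differ only in the normal distribution of $\xi_i$. Hence $\chi^2(P^*\Vert P^\circ)$ and $\KL(P^\circ\Vert P^*)$ are at most $\Delta=C|\widehat\bth-\bth|^2$. Passing to $(u_i,w_i)$ does not increase these divergences, so Proposition \ref{prp:G} applies.

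Condition also on the areas other than $i$, so that $d_i$ is a fixed function of $(y_i,V_i)$. Let $\mu^*,\mu^\circ$ be the posterior means of $\xi_i$ under the two laws, and let $\tilde\mu^*,\tilde\mu^\circ$ be those of $[\xi_i]$. Pinsker's inequality for the posteriors and the chain rule give $E^\circ(\tilde\mu^\circ-\tilde\mu^*)^2\le2M^2\Delta$. Densities $f^*,f^\circ$ of the two laws satisfy $f^*\le2f^\circ+2(\sqrt{f^*}-\sqrt{f^\circ})^2$. Thus $E^*g^2\le2E^\circ g^2+8M^2\Delta$ whenever $|g|\le2M$. Apply this to $g=[d_i]-\tilde\mu^*$, for which $|g|\le|d_i-\tilde\mu^*|$. We obtain
\begin{equation}
E^*(\hat\xi_i-\mu^*)^2\le2E^*g^2+2m^{-2}\le12E^\circ(d_i-\mu^\circ)^2+C(L\Delta+m^{-2}).
\label{transfer}
\end{equation}

By (\ref{exc}), $E^\circ(d_i-\mu^\circ)^2=\hat\tau^2\int2u(\hat b_i-b_G)^2q_G\dd\nu$. Also $E[\Delta]\le C/m$. We average (\ref{transfer}) over $i$ and use Proposition \ref{prp:G}. For $\kappa\le m$, Theorem \ref{thm:KL} gives the bound $CL\log\kappa/m$. For $\kappa>m$, parts (i) and (iii) of Proposition \ref{prp:local} give $CL^2/m$. For $\Tc_a$, its three parts give
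$$
C\,\frac{L\log L+L^{-1}L^2+L}m\le C\,\frac{L\log L}m .
$$
This establishes both theorems.

\section{Concluding Remarks}
\label{sec:remark}

The order $m^{-1}$ of the estimation terms in the parametric theory of dual shrinkage does not extend to small neighborhoods of the inverse gamma law. The loss is only logarithmic, however. Under (A), the Bayes MSE can be approached within $O((\log m)^2/m)$ on average with nothing more than a bound on the median of the variances. By (\ref{mono}), for each nondegenerate $G\in\Gc_\infty$ this predictor eventually has a smaller average MSE than (\ref{AB}) with any fixed $\alpha$ and $\gamma$.

The constants in the minimax theorems are not optimized. The predictors (\ref{pred}) depend on the class and involve high-dimensional integrals, so their role is to show that the lower bounds are attained. Normality of the random effects is used throughout, and the case $n_i=1$ is not covered.

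\appendix
\section{Appendix}

{\bf [1] Proof of Proposition \ref{prp:lower}.}\ \ 
As in Polyanskiy and Wu (2021), we perturb the mixing law in many directions and compare the changes in the marginal density with those in the Bayes rule. In place of their explicit eigenfunctions we use a triangular structure.

Write $q=q_{G_0}$ and $b=b_{G_0}$. The $I_j$ are disjoint for large $m$. Let $\mu_j$ be $G_0$ conditioned on $I_j$, and for $v\in\mathbb R^k$ put
$$
D_v=\sum_jv_jq_{\mu_j},\qquad S_v=TD_v-bD_v .
$$
By (\ref{pde}), $S_v=q\,\partial_u(D_v/q)$. Define
$$
\Vert D\Vert^2=\frac1m\sum_{i=1}^m\int\frac{D^2}q\dd\nu_i,\qquad
\Vert D\Vert_u^2=\frac1m\sum_{i=1}^m\int\frac{uD^2}q\dd\nu_i,
$$
where the $i$th integrand is taken with $n=n_i$. Let $\langle\cdot,\cdot\rangle_u$ be the inner product of the second norm. Since $q_{\mu_j}\le m^{1/8}q$ and $\int uq_{\mu_j}\dd\nu\le1/\{2\lambda(\eta_0)\}$, we have $\Vert q_{\mu_j}\Vert_u\le Cm^{1/16}$.

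\medskip
{\it Comparison of the norms.} The function $w^{n/2-1}/q$ increases in $w$, and $(TD)^2\le T(D^2)$. Hence $\Vert TD_v\Vert_u\le\Vert D_v\Vert_u$, and so $\Vert S_v\Vert_u\le2\Vert D_v\Vert_u$. The ratio $D_v/q$ is bounded and $D_v$ decays exponentially in $u$. Integration by parts therefore gives
$$
\int_0^\infty u^{-1/2}\frac{D_v^2}q\dd u=2\int_0^\infty u^{1/2}\,\frac{(1-b)D_v^2-2D_vS_v}q\dd u .
$$
It follows that
\begin{equation}
\Vert D_v\Vert^2\le4\Vert D_v\Vert_u^2+2\Vert S_v\Vert_u^2\le12\Vert D_v\Vert_u^2 .
\label{norms}
\end{equation}

{\it A lower bound for the norms.} For real $t$,
$$
\int w^{{\rm i}t}\phi_\eta\dd\nu=\eta^{-{\rm i}t}\,\frac{\Gamma(n/2+{\rm i}t)}{\Gamma(n/2)},\qquad
\Big|\frac{\Gamma(n/2+{\rm i}t)}{\Gamma(n/2)}\Big|^2\ge\frac{\pi t}{\sinh\pi t}\ge e^{-\pi|t|},
$$
by the product formula for the gamma function. The mean of $|\sum_jv_j\eta_j^{-{\rm i}t}|^2$ over $|t|\le\pi/s$ is $|v|^2$. Choose $t$ in this interval at which the modulus is at least $|v|$. Replacing $\eta_j^{-{\rm i}t}$ by $\int\eta^{-{\rm i}t}\dd\mu_j$ changes the sum by at most $CL^2m^{-1/10}|v|\le|v|/2$. Since $(\int D_v^2/q\dd\nu)^{1/2}\ge|\int w^{{\rm i}t}D_v\dd\nu|$, we get
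\begin{equation}
\Vert D_v\Vert\ge\tfrac12e^{-\pi^2/(2s)}|v|\ge\tfrac12m^{-1/100}|v| .
\label{cond}
\end{equation}

{\it Choice of directions.} Apply the Gram--Schmidt procedure to the standard basis of $\mathbb R^k$, with the inner product $\langle D_v,D_{v'}\rangle_u$. Call the resulting vectors $v^1,\ldots,v^k$, and write $D_j=D_{v^j}$ and $S_j=S_{v^j}$. By (\ref{norms}) and (\ref{cond}), $|v^j|\le7m^{1/100}$.

Let ${\sf B}={\rm diag}(B(\eta_1),\ldots,B(\eta_k))$. The vector ${\sf B}v^j-B(\eta_j)v^j$ lies in the span of $v^1,\ldots,v^{j-1}$. Hence $\langle D_{{\sf B}v^j},D_j\rangle_u=B(\eta_j)\le B(\eta_0)$. Moreover $|Tq_{\mu_l}-B(\eta_l)q_{\mu_l}|\le m^{-1/10}q_{\mu_l}$, so that
$$
\Vert TD_j-D_{{\sf B}v^j}\Vert_u\le CLm^{-1/10+1/16+1/100}\to0 .
$$
Since $\langle bD_j,D_j\rangle_u\ge B(\eta_0)+c_0$, we conclude that $\langle S_j,D_j\rangle_u\le-c_0/2$ for large $m$. Thus
\begin{equation}
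\Vert S_j\Vert_u\ge c_0/2,\qquad j=1,\ldots,k.
\label{S}
\end{equation}

{\it The Bayes risk.} For $t\in[-m^{-1/2},m^{-1/2}]^k$ put $v(t)=\sum_jt_jv^j$. Let $G_t$ be $G_0+\sum_lv_l(t)\mu_l$, normalized to mass one. We have
$$
|v_l(t)|/G_0(I_l)\le7Lm^{1/100+1/8-1/2}\le\delta:=m^{-1/3}.
$$
So $G_t$ is a distribution with $|{\rm d}G_t/{\rm d}G_0-1|\le3\delta\le m^{-1/4}$. In particular $q_{G_t}\ge q/2$ and $|b_{G_t}-b|\le C\delta$. From
$$
\frac{\partial b_{G_t}}{\partial t_j}=\frac{TD_j-b_{G_t}D_j}{q+D_{v(t)}}
$$
we obtain $|q\,\partial b_{G_t}/\partial t_j-S_j|\le C\delta(|S_j|+|D_j|)$.

Give the $t_j$ independent prior densities $\sqrt m\cos^2(\pi\sqrt m\,t_j/2)$, each with Fisher information $\pi^2m$. Denote the prior mean by $E_\pi$. By (\ref{S}), $\Vert q\,E_\pi[\partial b_{G_t}/\partial t_j]\Vert_u\ge c_0/4$ for large $m$. The score of one area in a direction $e\in\mathbb R^k$ is $D_{v(e)}/(q+D_{v(t)})$ minus its mean, and its variance is at most $2\int D_{v(e)}^2/q\dd\nu$. By (\ref{norms}), the information matrix of any set of areas is at most $24m$ times the identity.

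Fix $i$ and a value of $(y_i,V_i)$. Then $\hat b=(y_i-\hat\xi_i)/(y_i-\z_i^T\bbe)$ is an estimator of $b_{G_t}(u_i,w_i)$ based on the other areas. The van Trees inequality (Gill and Levit, 1995) states that the Bayes risk for a smooth scalar function $\psi(t)$ is at least $|E_\pi\nabla\psi|^2$ divided by the largest eigenvalue of the sum of the mean sample information and the prior information. Since $24+\pi^2<34$,
$$
E_\pi E_t[(\hat b-b_{G_t})^2]\ge\frac{|E_\pi\nabla_tb_{G_t}|^2}{34m}.
$$
Integrate over $(y_i,V_i)$ with the weight $2\tau^2u$, use $q_{G_t}\ge q/2$, and average over $i$. The prior mean of the average excess MSE is at least
$$
\frac{\tau^2}{34m}\sum_{j=1}^k\Vert q\,E_\pi[\partial b_{G_t}/\partial t_j]\Vert_u^2\ge\frac{c_0^2\tau^2k}{544m}.
$$
This proves the proposition. \qed

\bigskip
{\bf [2] Proof of Proposition \ref{prp:theta}.}\ \ 
By (A2), the average of $\z_i\z_i^T$ over either half has a positive definite limit. Also $E[e^{-V_i}]=E[(1+2\sigma_i^2)^{-n_i/2}]\ge c$. By Chebyshev's inequality, the smallest eigenvalue of the average of $e^{-V_i}\z_i\z_i^T$ exceeds a positive constant, except with probability $O(1/m)$. The variables $e^{-V_i}(y_i-\z_i^T\bbe)$ are independent and centered. Their second moments are $E[(\tau^2+\sigma_i^2)(1+4\sigma_i^2)^{-n_i/2}]\le C$. As $\Theta$ is bounded, $E[|\widehat\bbe-\bbe|^2]\le C/m$.

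Given $\sigma_i^2$, the variable $\sqrt{V_i}\,U_1$ is $\Nc(0,\sigma_i^2)$. Hence
$$
E[j_{n_i}(V_i)]=E[e^{-\sigma_i^2/2}]\ge c,\qquad E[\cos(y_i-\z_i^T\bbe)]=e^{-\tau^2/2}E[e^{-\sigma_i^2/2}].
$$
Both functions are bounded by one, and the second is Lipschitz in $\bbe$. So the two averages defining $\hat\tau^2$ have mean squared error $O(1/m)$. The denominator exceeds $c/2$ except with probability $O(1/m)$, and the claim follows. \qed

\bigskip
{\bf [3] Proof of Proposition \ref{prp:G}.}\ \ 
Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) obtained the Kullback--Leibler rate $k/m$ for mixtures of $k$ fixed densities, by Hellinger localization followed by a progressive mixture. We adapt their plan to a class that is only approximately finite-dimensional. We localize with a tempered likelihood (Zhang, 2006) and use the contraction argument of Blum and Kalai (1999).

\medskip
{\it Reduction to $k$ moments.} We construct a bounded map $\psi$ from $(0,\infty)$ to a space of dimension at most $k$, and a uniform law $G_*$ on $O(L)$ points including $1$, such that for $G,G'\in\Cc$ and $2\le n\le\overline n$,
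\begin{equation}
\bar q_G\le CL\,\bar q_{G_*},\qquad
|\bar q_G-\bar q_{G'}|\le m^{-2}\bar q_{G_*}\quad\hbox{if }\int\psi\dd G=\int\psi\dd G'.
\label{mom}
\end{equation}

Let $J=\lceil5L\rceil$. Call the central range $[\tau_-^2/\kappa,\tau_+^2\kappa]$ in case (a), $[1/(4R),m^2]$ in case (b), and $[1/(4R),L^2]$ in case (c). Partition it into $O(\log\kappa)$, $O(L)$ and $O(\log L)$ pieces, respectively, each contained in an interval $|\eta-\eta_*|\le\eta_*/4$. For complex $\zeta$ with $|\zeta-\eta_*|\le\eta_*/2$,
$$
{\rm Re}\,\lambda(\zeta)\ge\lambda(\eta_*/2),\qquad|\lambda(\zeta)|\le3\lambda(\eta_*/2),\qquad\hbox{and so}\qquad|\phi_\zeta|\le3^{(n+1)/2}\phi_{\eta_*/2}.
$$
By Cauchy's estimate, on the piece $\phi_\eta$ differs from a polynomial in $\eta$ of degree less than $J$ by at most $C2^{-J}\phi_{\eta_*/2}$. Include in $\psi$ the functions $\eta^j$, $0\le j<J$, restricted to the piece. Make $\eta_*/2$ a point of $G_*$.

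In cases (b) and (c), two end pieces remain. Put $\eta_-=1/(4R)$. On $\Wc_R$ we have $|e^{-\lambda(\zeta)u-\zeta w}|\le e^{5/2}$ for $|\zeta|\le2\eta_-$. Thus, on $\Wc_R$ and for $\eta<\eta_-$, we have $\phi_\eta\le C\phi_{\eta_-}$, and $\phi_\eta$ is within $C2^{-J}\phi_{\eta_-}$ of a linear combination of the functions $\lambda^{1/2}\eta^{n/2+j}$, $0\le j<J$. Include these in $\psi$ for all $n\le\overline n$, restricted to $\eta<\eta_-$. Make $\eta_-$ a point of $G_*$.

For $\eta\ge1$ we have $\phi_\eta\le\sqrt2\,\eta^{n/2}e^{-(\eta-1)w}\phi_1$. The upper end piece therefore contributes at most $m^{-4}\phi_1$ to $q_G$ on $\Wc_R$. In case (b) this holds because $\eta>m^2$ and $w\ge1/m$. In case (c) it holds because $\eta>L^2$ and $G$ has a bounded exponential moment.

Summing over the pieces gives (\ref{mom}) at all uncensored points, even with $m^{-3}$ in place of $m^{-2}$. By integration, $|\bar q_G(\star)-\bar q_{G'}(\star)|\le m^{-3}$. Also $\bar q_{G_*}(\star)\ge c/L$, since $P(w>3R\mid\eta_-)\ge e^{-3/4}$. So (\ref{mom}) holds at $\star$ too.

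\medskip
{\it The estimators.} The set $K=\{\int\psi\dd G:G\in\Cc\}$ is bounded and convex. Integrals in $t$ below are over its relative interior, with respect to Lebesgue measure of the corresponding dimension. This relative interior is covered by countably many simplices with vertices in $K$. Barycentric interpolation therefore gives a measurable choice of $G_t\in\Cc$ with $\int\psi\dd G_t=t$. Put
$$
H_t=(1-m^{-1})G_t+m^{-1}G_*,\qquad g_{i,t}=\bar q_{H_t,i},
$$
and let $Z_i$ be the censored observation. For $i\in A_2$, let $\widehat H_i$ be the mean of $H_t$ under the density in $t$ proportional to
$$
\prod_{j\in A_1}g_{j,t}(Z_j)^{1/2}\prod_{j\in A_2,\ j<i}g_{j,t}(Z_j).
$$
Then $\widehat H_i\ge G_*/m$, so $\widehat H_i(\{1\})\ge m^{-2}$.

\medskip
{\it The risk.} Write $f_i=\bar q_{G,i}$ and $\hat f_i=\bar q_{\widehat H_i,i}$, and let $f_i^*$ be the density of $Z_i$. By the Cauchy--Schwarz inequality, for any function $\varphi$,
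\begin{equation}
\Big|\int(f_i^*-f_i)\varphi\Big|\le\Big(\Delta\int f_i\varphi^2\Big)^{1/2}.
\label{CS}
\end{equation}
Put $\ell_j(t)=\sum_{i\in A_j}\log(g_{i,t}/f_i)(Z_i)$ for $j=1,2$. The predictive densities telescope:
\begin{equation}
\sum_{i\in A_2}\log\frac{f_i}{\hat f_i}(Z_i)=\log\int e^{\ell_1/2}\dd t-\log\int e^{\ell_1/2+\ell_2}\dd t .
\label{tele}
\end{equation}
Let $h_i(t)=\int(\sqrt{g_{i,t}}-\sqrt{f_i})^2$ and $h=\sum_{i\in A_1}h_i$. As $h_i$ depends on $i$ only through $n_i$, we have $\sum_{i\in A_2}h_i\le2h$. By (\ref{CS}),
$$
E\big[(g_{i,t}/f_i)^{1/2}(Z_i)\big]\le1-h_i/2+\sqrt{\Delta h_i}\le e^{\Delta-h_i/4}.
$$
By Jensen's inequality, the first term on the right of (\ref{tele}) has mean at most $m\Delta+\log\int e^{-h/4}\dd t$.

For the second term, let $0<\epsilon\le1/2$ and $t_\epsilon=(1-\epsilon)\int\psi\dd G+\epsilon t$. The laws $G_{t_\epsilon}$ and $(1-\epsilon)G+\epsilon G_t$ have the same $\psi$-moments. So (\ref{mom}) gives
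$$
g_{i,t_\epsilon}\ge(1-m^{-1})\{(1-\epsilon)f_i+\epsilon g_{i,t}\}.
$$
Put $r=g_{i,t}/f_i$ and $x=\epsilon(r-1)\ge-1/2$. Both $x-\log(1+x)$ and $\log^2(1+x)$ are at most $C\min(x^2,|x|)\le C\epsilon(\sqrt r-1)^2$. Since $\int f_ix=0$, (\ref{CS}) yields $\int f_i^*\log(1+x)\ge-C\epsilon h_i-\Delta$. For a small absolute constant $\epsilon$, it follows that
$$
E[(\ell_1/2+\ell_2)(t_\epsilon)]\ge-h(t)/4-m\Delta-2 .
$$
The map $t\mapsto t_\epsilon$ sends the relative interior of $K$ into itself, with Jacobian at least $\epsilon^k$. Make this substitution and apply Jensen's inequality with the density proportional to $e^{-h/4}$. This gives
$$
E\Big[\log\int e^{\ell_1/2+\ell_2}\dd t\Big]\ge k\log\epsilon+\log\int e^{-h/4}\dd t-m\Delta-2 .
$$
Let $\varphi_i=\log(f_i/\hat f_i)$. Since $\hat f_i$ is independent of $Z_i$, we have shown that
$$
\sum_{i\in A_2}E\Big[\int f_i^*\varphi_i\Big]\le Ck+2m\Delta .
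$$

Finally, $\varphi_i\le2L$ by (\ref{mom}). Hence $\varphi_i^2\le CL(\varphi_i-1+e^{-\varphi_i})$, and so $\int f_i\varphi_i^2\le CL\,\cKL_i(G,\widehat H_i)$. Another use of (\ref{CS}) gives $\cKL_i(G,\widehat H_i)\le2\int f_i^*\varphi_i+CL\Delta$. Summing over $i$ completes the proof. \qed

\bigskip
{\bf [4] Proof of Proposition \ref{prp:local}.}\ \ 
(i) Take $U=R$ and $w_0=1/m$ in (\ref{rect}), and average over $W\in[R,2R]$. The integral in (i) is at most
$$
\int_{\Wc_R}\Phi_1\dd\nu+2\int_{[0,R]\times[R,2R]}\Phi_2\dd\nu .
$$
By (\ref{pde}) and the joint convexity of $\Phi$, we have $\Phi_2\le T\Phi_1$. Since $w^{n/2-1}$ is nondecreasing, the shifts $t\le R$ in $T$ contribute at most $\int_{\Wc_R}\Phi_1\dd\nu$ to the second integral. For $w\ge1$, both $q_G$ and $q_H$ are bounded by $C$, and $q_H\ge m^{-2}\phi_1$. Hence $\Phi_1\le C(L+u+w)$ there, and the shifts $t>R$ contribute at most $CR^Ce^{-R}\le Cm^{-2}$. It remains to note that $\int_{\Wc_R}\Phi_1\dd\nu\le\cKL(G,H)$.

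\medskip
(ii) We use polynomial approximation, in the spirit of Chen and Wu (2026). Under any mixing law, $X=\lambda u+\eta w$ is $Ga((n+1)/2,1)$, and $X\ge\lambda(u+w)$. Thus $\lambda>\Lambda/\rho$ and $u+w\ge\rho$ imply $X>\Lambda$, and
\begin{equation}
E[(1+X)1\{X>\Lambda\}]\le Ce^{-\Lambda/2}\le Cm^{-5}.
\label{tail}
\end{equation}

Fix $\rho$. Let $q_G^\rho=\int_{\lambda\le\Lambda/\rho}\phi_\eta\dd G$, $F=q_G^\rho+q_H^\rho$ and $D=q_G^\rho-q_H^\rho$. We have
$$
0\le1-b_G-\lambda_G^\rho\le E_G[\lambda1\{\lambda>\Lambda/\rho\}\mid u,w].
$$
Also $u(\lambda_G^\rho-\lambda_H^\rho)^2\le2\Lambda^2/\rho\le1$ on $O_\rho$. By Jensen's inequality, $u\lambda^2\le X$ and (\ref{tail}),
\begin{equation}
\int_{O_\rho}u(\tilde b_H-b_G)^2q_G\dd\nu\le2\int_{O_\rho}u(\lambda_G^\rho-\lambda_H^\rho)^2F\dd\nu+Cm^{-5}.
\label{shell}
\end{equation}
We may assume $F>0$. From $-2\partial_uD=F(\lambda_G^\rho-\lambda_H^\rho)+D(\lambda_G^\rho+\lambda_H^\rho)$ we get
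$$
(\lambda_G^\rho-\lambda_H^\rho)^2F\le8\{(\partial_uD)^2+(\Lambda/\rho)^2D^2\}/F .
$$

Fix $w\in[1/m,2\rho)$. Divide the interval $\{u\ge0:\rho\le u+w\le3\rho\}$ into $\Lambda$ equal intervals $I$. Their length $l$ lies in $[\rho/\Lambda,2\rho/\Lambda]$. Since $\lambda l\le2$ in the mixtures defining $F$ and $D$, the function $F$ varies on $I$ by a factor at most $e^2$. For the same reason, the Taylor polynomial $P$ of $D$ of degree $\Lambda$ at the left endpoint satisfies
$$
|D-P|+l\,|\partial_uD-P'|\le C\,2^\Lambda F/\Lambda!\le Ce^{-\Lambda}F\quad\hbox{on }I.
$$
The $L^2$ Markov inequality (Hille, Szeg\H o and Tamarkin, 1937) states that $\int_I(P')^2\le C\Lambda^4l^{-2}\int_IP^2$ for polynomials of degree at most $\Lambda$. Hence
$$
\int_I(\lambda_G^\rho-\lambda_H^\rho)^2F\dd u\le C\Lambda^6\rho^{-2}\int_I(D^2/F+e^{-2\Lambda}F)\dd u .
$$
As $u\le3\rho$, we may insert $u^{1/2}$ on the left and $3\rho u^{-1/2}$ on the right. Sum over $I$ and integrate in $w$ with the weight $c_nw^{n/2-1}$. The resulting region lies in $\Wc_m\cap\{u+w\ge\rho\}$, and there
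$$
D^2/F\le6\{(\sqrt{q_G}-\sqrt{q_H})^2+(q_G-q_G^\rho)+(q_H-q_H^\rho)\}.
$$
By (\ref{tail}), the right side of (\ref{shell}) is therefore at most
$$
C\Lambda^6\rho^{-1}\{\cKL(G,H)+m^{-5}\}+Cm^{-5}.
$$
There are $O(L)$ values of $\rho$, and $\sum_\rho\rho^{-1}\le2L^{-7}$. This proves (ii).

\medskip
(iii) Given $\eta$, we have $E[uB^2]=B^2/(2\lambda)\le1/(2\eta)$. Also $P(w<1/m\mid\eta)\le\eta/m$, because $n\ge2$. By Jensen's inequality and the conditional independence of $u$ and $w$, the first integral is at most $1/(2m)$. On $u+w>m/3$ we have $u\lambda^2\le X^2/(u+w)\le3X^2/m$, which bounds the second integral. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. {\it Machine Learning}, 35, 193--205.

Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

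Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Dass, S.C., Maiti, T., Ren, H. and Sinha, S. (2012). Confidence interval estimation of small area parameters shrinking both means and variances. {\it Survey Methodology}, 38, 173--187.

Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, 74, 269--277.

Ghosh, M. and Rao, J.N.K. (1994). Small area estimation: an appraisal. {\it Statist. Sci.}, 9, 55--76.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1, 59--79.

Hille, E., Szeg\H o, G. and Tamarkin, J.D. (1937). On some generalizations of a theorem of A. Markoff. {\it Duke Math. J.}, 3, 729--739.

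Ho, S.C. (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293, version of June 2026.

Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. {\it Ann. Statist.}, 53, 1--36.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.}, 37, 1647--1684.

Maiti, T., Ren, H. and Sinha, S. (2014). Prediction error of small area predictors shrinking both means and variances. {\it Scand. J. Statist.}, 41, 775--790.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Rao, J.N.K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley.

Sugasawa, S., Tamae, H. and Kubokawa, T. (2017). Bayesian estimators for small area models shrinking both means and variances. {\it Scand. J. Statist.}, 44, 150--167.

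Tamae, H. and Kubokawa, T. (2015). Small area predictors with dual shrinkage of means and variances. arXiv:1507.08069.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. {\it Ann. Statist.}, 34, 2180--2210.

Zhao, Z. and Sugasawa, S. (2026). Nonparametric $f$-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.
\par}

\end{document}
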